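# The price of an outer function: exact convergence rate of a distributed tracking algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ram, Nedić and Veeravalli proposed an algorithm by which $m$ agents minimize a convex objective $g(\frac1m\sum_i h_i(x))$ over a compact convex set, using one consensus step per iteration to track the argument of $g$. They left open its rate and the treatment of non-smooth functions. We determine its worst-case rate up to constant factors. Let the weights be doubly stochastic with diagonal and non-zero entries at least $\eta$, and let the network be strongly connected over every $Q$ steps. Let the $h_i$ be smooth, and let $g'$ be bounded and $\nu$-Hölder continuous. After $N\ge W=m^3Q/\eta^2$ iterations with a tuned constant stepsize, the averaged iterates have error $O((W/N)^{\nu/(1+\nu)})$. For $\eta\le1/4$ and every large $m$ divisible by 3, we construct an instance on which no non-increasing stepsize sequence does better. The result extends to every concave modulus of continuity of $g'$. For $\nu=1$, the worst-case number of iterations is larger by a factor of order $m/\eta$ than for linear $g$. We also give an instance in which $g$ is convex and increasing with a single kink, and every non-increasing stepsize sequence leaves the error bounded away from zero forever.

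**Keywords:** distributed optimization; convex optimization; dynamic average consensus; lower bounds

**AMS Subject Classification:** 90C25; 90C60

## 1. Introduction

This paper concerns a network of agents that minimizes a nonlinear function of the average of their local functions. No agent knows this average, so no agent can evaluate the derivative of the outer function. Ram, Nedić and Veeravalli [11] overcame this by adding a tracking recursion, of the kind studied in [14], to the distributed gradient method [10]. They proved convergence for non-increasing, square-summable and non-summable stepsizes when all derivatives are Lipschitz continuous. Among the questions they left open are a bound in terms of the number of iterations and an extension to non-smooth convex functions.

Averaging over their networks takes of the order of $\tau=m^2Q/\eta$ steps in the worst case [8]. The algorithm feeds one averaging recursion into another, and the usual estimates pay a factor $\tau$ for each. Under the same network assumptions, Li, Yi and Xie [6] obtained an $O(1/\sqrt N)$ rate for a related method with two trackers. Its constant contains $\tau^2$ and a further power of $m$.

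Tracking of gradients has been studied closely for unconstrained, strongly convex sums; see [9] for time-varying networks and [12] for exact worst-case linear rates. Closest to our mechanism is the work of Alghunaim, Cai and Sayed [1]. They show that an eigenvalue $\lambda$ of a fixed weight matrix amplifies perturbations through the ratio $|1-\lambda|/(1-|\lambda|)$, which is of order $m$ on a directed ring. Lower bounds for sums are known for the distributed gradient method [4] and for whole classes of methods [5]. None of these results addresses the smoothness of an outer function, and we know of no lower bound for the algorithm of [11].

We make two contributions. First, we find the worst-case error of this algorithm under its best non-increasing stepsizes, as a function of $N$, $m$, $Q$, $\eta$ and the modulus of continuity of $g'$. The network enters through $W=m^3Q/\eta^2$, which is smaller than $\tau^2$ by the factor $mQ$ and larger than $\tau$ by the factor $m/\eta$. For $N\ge W$ we obtain the following.

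| Outer function | Order of the worst-case error |
|---|---|
| linear | $(\tau/N)^{1/2}$ |
| $g'$ bounded and Lipschitz | $(W/N)^{1/2}$ |
| $g'$ bounded and $\nu$-Hölder | $(W/N)^{\nu/(1+\nu)}$ |

Second, we show that the convergence theorem of [11] does not extend to non-smooth outer functions, even if the function is convex and increasing and has only one kink.

The lower bounds concern this algorithm, with worst-case time-varying networks and initial points. They require $\eta\le 1/4$ and a sufficiently large $m$ divisible by 3. Each hard instance is chosen before the stepsizes and works against all non-increasing sequences.

Sections 2 and 3 describe the algorithm and the assumptions. Section 4 contains the estimates for averaging and tracking. The upper bound is proved in Section 5 and the lower bounds in Section 6. Section 7 treats linear outer functions, two modifications of the algorithm, and vector-valued local functions. Section 8 closes with some comments.

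## 2. Problem and algorithm

The agents $1,\dots,m$, with $m\ge2$, are to solve

$$\text{minimize } f(x)=g(H(x)),\quad H(x)=\frac1m\sum_{i=1}^m h_i(x),\qquad\text{subject to } x\in X. \tag{1}$$

Agent $i$ knows $h_i$, $g$ and $X\subseteq\mathbb R^p$. We write $f^*$ for the optimal value. From $x_{i,0}\in X$ and $s_{i,0}=h_i(x_{i,0})$, the algorithm computes

$$
\begin{aligned}
\bar x_{i,k}&=\sum_j a_{i,j}(k+1)x_{j,k},\qquad \bar s_{i,k}=\sum_j a_{i,j}(k+1)s_{j,k},\\
x_{i,k+1}&=P_X\big[\bar x_{i,k}-\alpha_{k+1}g'(\bar s_{i,k})\nabla h_i(\bar x_{i,k})\big],\\
s_{i,k+1}&=\bar s_{i,k}+h_i(x_{i,k+1})-h_i(x_{i,k}),
\end{aligned}\tag{2}
$$

where $P_X$ is the Euclidean projection and $\alpha_k\ge0$. This is algorithm (3) of [11], whose local functions are our $h_i/m$ and whose stepsizes are our $m\alpha_k$.

For a list $y=(y_1,\dots,y_m)$ of scalars or vectors, put

$$\hat y=\frac1m\sum_i y_i,\qquad \|y\|_\infty=\max_i\|y_i\|,\qquad |y|_*=\max_i\|y_i-\hat y\|.$$

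## 3. Assumptions

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive, it satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and $\omega(t)\ge t$ on $[0,1]$.

**Assumption 3.1** *For a constant $L\ge1$ and a modulus $\omega$, the following hold.*

(a) *The set $X$ is non-empty, closed and convex, and $\|x\|\le L$ on $X$.*

(b) *Each $h_i$ is differentiable near $X$. On $X$, we have $|h_i|\le L$ and $\|\nabla h_i\|\le L$, and $\nabla h_i$ is $L$-Lipschitz.*

(c) *The function $g$ is differentiable, with $|g'(t)|\le L$ and $|g'(s)-g'(t)|\le L\omega(|s-t|)$ for all $s,t\in\mathbb R$.*

(d) *The function $f$ is convex on $X$.*

The choice $\omega(t)=\min\{t,1\}$ corresponds to [11]. We bound $g'$ on the whole line because the trackers may leave the range of $H$.

Let $A(k)$ be the matrix with entries $a_{i,j}(k)$. The network assumptions are those of [11].

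**Assumption 3.2** *For any $Q$ consecutive times, the pairs $(i,j)$ with $a_{i,j}(k)>0$ at one of these times form a strongly connected graph.*

**Assumption 3.3** *Each $A(k)$ is doubly stochastic. Its diagonal entries and its non-zero entries are at least $\eta\in(0,1/2]$.*

By double stochasticity and induction, $\hat s_k=\frac1m\sum_ih_i(x_{i,k})$ for all $k$. We use the parameters

$$\tau=\frac{m^2Q}{\eta},\qquad \Gamma=\frac m\eta,\qquad W=\Gamma\tau.$$

For $N\ge W$, let $\sigma_N\in(0,1]$ be the unique solution of

$$\sigma_N\,\omega(\sigma_N)=W/N. \tag{3}$$

The rate will be $\omega(\sigma_N)$. For $\omega(t)=\min\{t^\nu,1\}$ with $0<\nu\le1$, this equals $(W/N)^{\nu/(1+\nu)}$.

## 4. Preliminaries

Throughout this section, Assumptions 3.2 and 3.3 hold. Put

$$T=Q\lceil32m^2/\eta\rceil,\qquad \beta=2^{-1/T},\qquad T_*=(1-\beta)^{-1},$$

so that $\tau\le T_*\le50\tau$. Let $\Phi(k,l)=A(k)\cdots A(l+1)$ and $\Phi(k,k)=I$, and let $J$ be the matrix with all entries $1/m$.

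### 4.1 Distributed averaging

The next two lemmas are proved in the appendix. The first is a consequence of [8].

**Lemma 4.1** *Every row of $\Phi(k,l)-J$ has $\ell_1$ norm at most $2\cdot4^{-\lfloor(k-l)/T\rfloor}\le8\beta^{2(k-l)}$.*

The second bounds the total distance travelled under averaging, independently of $Q$. The idea of controlling this distance by a potential built from the ordered entries is not new; see [2,3,7].

**Lemma 4.2** *If a sequence of row vectors starts at $\pi$ and each term is obtained from the previous one by right multiplication with some $A(l)$, then the $\ell_1$ norms of its increments sum to at most $\Gamma\|\pi\|_1$.*

### 4.2 Perturbed averaging and tracking

**Lemma 4.3** *Let $t\le k$.*

(a) *Suppose that $y_l=A(l)y_{l-1}+p_l$ for $t<l\le k$. Then, for $t\le l\le k$,*

$$\beta^{k-l}\max_i\|y_{i,l}-\hat y_k\|\le8\Big(\beta^{k-t}|y_t|_*+\sum_{j=t+1}^k\beta^{k-j}\|p_j\|_\infty\Big).$$

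(b) *Suppose that $s_l=A(l)s_{l-1}+u_l-u_{l-1}$ for $t<l\le k$. Then, for any fixed list $c=(c_1,\dots,c_m)$,*

$$|s_k|_*\le8\beta^{k-t}|s_t|_*+11\,\Gamma\max_{t\le l\le k}\beta^{k-l}\|u_l-c\|_\infty .$$

*Proof* (a) Unrolling the recursion and using Lemma 4.1 gives

$$|y_l|_*\le8\beta^{l-t}|y_t|_*+8\sum_{j=t+1}^l\beta^{l-j}\|p_j\|_\infty .$$

Also $\|\hat y_l-\hat y_k\|\le\sum_{j=l+1}^k\|p_j\|_\infty$. Add the two bounds, multiply by $\beta^{k-l}$, and note that $\beta^{k-l}\le\beta^{k-j}$ for $j>l$.

(b) Let $U$ denote the maximum in the statement, and put $\tilde u_l=u_l-c$. Let $\pi_l$ be row $i$ of $\Phi(k,l)-J$, so that $\pi_{l-1}=\pi_lA(l)$. Summation by parts yields

$$s_{i,k}-\hat s_k=\pi_ts_t+\pi_k\tilde u_k-\pi_t\tilde u_t-\sum_{l=t+1}^k(\pi_l-\pi_{l-1})\tilde u_{l-1}.$$

By Lemma 4.1, the first three terms have norms at most $8\beta^{k-t}|s_t|_*$, $2U$ and $8U$.

Split the sum into the blocks $dT\le k-l<(d+1)T$, for $d\ge0$. In block $d$ we have $\|\tilde u_{l-1}\|_\infty\le2^{d+1}U$. By Lemmas 4.1 and 4.2, the norms $\|\pi_l-\pi_{l-1}\|_1$ in this block sum to at most $2\Gamma4^{-d}$. The whole sum is therefore at most $8\Gamma U$. Since $\Gamma\ge4$, the claim follows. ∎

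## 5. Convergence rate

In this section, $C$ denotes constants that depend only on $L$. Define

$$E_k=\beta^k+\sum_{l=1}^k\beta^{k-l}\alpha_l,\qquad S_k=\max_i|\bar s_{i,k}-H(\hat x_k)|.$$

**Lemma 5.1** *Under Assumptions 3.1–3.3, we have $|x_k|_*\le CE_k$ and $S_k\le C\Gamma E_k$.*

*Proof* The projection is non-expansive and $\bar x_{i,l-1}\in X$, so $\|x_{i,l}-\bar x_{i,l-1}\|\le L^2\alpha_l$. Lemma 4.3(a) gives $\beta^{k-l}\|x_{i,l}-\hat x_k\|\le CE_k$ for $l\le k$. The case $l=k$ is the first claim.

Lemma 4.3(b), with $u_{i,l}=h_i(x_{i,l})$ and $c_i=h_i(\hat x_k)$, gives $|s_k|_*\le C\Gamma E_k$. Finally, $|\hat s_k-H(\hat x_k)|\le L|x_k|_*$, and $\bar s_{i,k}$ is a convex combination of the $s_{j,k}$. ∎

**Theorem 5.2** *Let Assumptions 3.1–3.3 hold, let $N\ge W$, and use the constant stepsize $\alpha=\sigma_N/W$. Then, for every agent $i$,*

$$f\Big(\frac1N\sum_{k=0}^{N-1}x_{i,k}\Big)-f^*\le C\,\omega(\sigma_N).$$

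*Proof* Let $x^*$ be optimal, and put $\Delta_k=\frac1m\sum_i\|x_{i,k}-x^*\|^2$. The direction $g'(\bar s_{i,k})\nabla h_i(\bar x_{i,k})$ is within $C(E_k+\omega(S_k))$ of $g'(H(\hat x_k))\nabla h_i(\hat x_k)$. The average of the latter vectors is $\nabla f(\hat x_k)$. Since $f$ is convex and $X$ is bounded,

$$\frac1m\sum_ig'(\bar s_{i,k})\nabla h_i(\bar x_{i,k})^{\mathsf T}(\bar x_{i,k}-x^*)\ge f(\hat x_k)-f^*-C(E_k+\omega(S_k)).$$

Double stochasticity gives $\frac1m\sum_i\|\bar x_{i,k}-x^*\|^2\le\Delta_k$. Expanding the square in the projection step, we obtain, for arbitrary stepsizes,

$$\Delta_{k+1}\le\Delta_k-2\alpha_{k+1}(f(\hat x_k)-f^*)+C\alpha_{k+1}\big(\alpha_{k+1}+E_k+\omega(S_k)\big). \tag{4}$$

Now let the stepsize be a constant $\alpha>0$, and put $\bar\alpha=\alpha+1/N$. Then $\sum_{k=0}^NE_k\le T_*N\bar\alpha$. Sum (4), use the concavity of $\omega$, and use $|f(x_{i,k})-f(\hat x_k)|\le CE_k$. With the convexity of $f$, this gives

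$$f\Big(\frac1N\sum_{k<N}x_{i,k}\Big)-f^*\le C\Big(\frac1{\alpha N}+\tau\bar\alpha+\omega\Big(\frac1N\sum_{k<N}S_k\Big)\Big). \tag{5}$$

By Lemma 5.1, the argument of $\omega$ is at most $CW\bar\alpha$. For $\alpha=\sigma_N/W$, relation (3) gives $1/(\alpha N)=\omega(\sigma_N)$ and $1/N\le\alpha$. Hence $\tau\bar\alpha\le W\bar\alpha\le2\sigma_N\le2\omega(\sigma_N)$, and each term in (5) is at most $C\omega(\sigma_N)$. ∎

## 6. Lower bounds

We begin with the idea. The agents meet in triples at sites on a circle. One third of them stay in place and push a coordinate $\xi$ into a sine wave of height about $\alpha\tau$. The others travel through this wave in opposite directions. Their local functions are $+\xi$ and $-\xi$, so both groups feed the slope of the wave into the tracker. Averaging accumulates this input into a second wave, of height about $\alpha W$.

The stationary agents then evaluate $g'$ at systematically different points. The resulting bias stops the descent in another coordinate $z$. Two further coordinates hold the agents in place while the stepsizes are too large for this mechanism to operate.

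In this section, $C$ and $c$ are positive absolute constants. In particular, they do not depend on the parameters $r$, $b$ and $\varepsilon$ introduced below.

### 6.1 The network

Let $m=3n$ with $n\ge12$, let $\eta\le1/4$, and put $\theta=2\pi/n$. Each site $j\in\mathbb Z_n$ holds one agent of each velocity $v\in\{-1,0,1\}$.

The steps $k\equiv1\pmod Q$ are *active*. At all other steps, $A(k)=I$ and nobody moves. At an active step, an agent of velocity $v$ at site $j$ gives weight $\eta$ to each of the three agents at site $j$. It gives an additional weight $1-3\eta$ to the agent of velocity $v$ at site $j+v$, and then moves to site $j+v$.

An active matrix is a convex combination of averaging within triples and a permutation, and its graph is strongly connected. Thus Assumptions 3.2 and 3.3 hold.

Write $y(j,v)$ for the value held by the agent of velocity $v$ currently at site $j$. In these coordinates, an active averaging step is

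$$(My)(j,v)=(1-3\eta)\,y(j,v)+\eta\sum_{v'}y(j-v,v').$$

The agent that arrives at $(j,v)$ was previously at $(j-v,v)$.

Let $\mathrm i$ be the imaginary unit and put $e_j=e^{\mathrm ij\theta}$. On lists of the form $y(j,v)=Y_ve_j$, the step acts on the amplitudes by

$$(MY)_v=(1-3\eta)Y_v+\eta e^{-\mathrm iv\theta}\sum_{v'}Y_{v'} .$$

Let $\delta_v$ be the indicator of $v=0$, and define

$$\phi_{\pm1}=\tfrac13e^{\mp\mathrm i\theta},\qquad\phi_0=1-\tfrac23\cos\theta,\qquad\gamma=2\eta(1-\cos\theta).$$

Since $\sum_v\phi_v=1$, substitution gives

$$M\phi=\phi-\gamma\delta. \tag{6}$$

Also $\gamma\le1/6$, $\phi_0\ge1/3$, and $c\tau\le Q/\gamma\le C\tau$.

**Lemma 6.1** *There are sequences $\xi^\circ_k$, $\zeta_k$ and $s^\circ_k$ of real lists with mean zero such that the following hold.*

(a) *$\xi^\circ_k=A(k)\xi^\circ_{k-1}+p$, where $p(j,v)=\delta_v\sin j\theta$, and $\|\xi^\circ_k\|_\infty\le C\tau$.*

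(b) *$\zeta_k=A(k)\zeta_{k-1}+p'$, where $p'(j,v)=-v$, and $\|\zeta_k\|_\infty\le\tau/m^2$.*

(c) *$s^\circ_k=A(k)s^\circ_{k-1}+u^\circ_k-u^\circ_{k-1}$, where $u^\circ_k(j,v)=v\,\xi^\circ_k(j,v)$, and $\|s_k^\circ\|_\infty\le CW$. Moreover,*

$$(A(k+1)s_k^\circ)(j,0)=\Lambda\cos j\theta,\qquad\text{where}\quad\Lambda=\frac{2Q(\sin2\theta-\sin\theta)}{9\gamma^2}\ge cW .$$

*Here the recursions are written for the values held by fixed agents.*

*Proof* (a) For $k\equiv q\pmod Q$ with $1\le q\le Q$, take the imaginary part of the list with amplitudes $(Q/\gamma)\phi-(Q-q)\delta$. The recursion follows from (6).

(b) Take $\zeta_k(j,v)=-vc_k$. The recursion becomes $c_k=(1-3\eta)c_{k-1}+1$ at active steps and $c_k=c_{k-1}+1$ otherwise. It has a periodic solution with $c_0=Q/(3\eta)$ and $0\le c_k\le c_0$.

(c) The value $u^\circ$ of an agent changes only at active steps. The amplitudes of the change are

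$$I_v=v\,(1-e^{-\mathrm iv\theta})\,\frac Q\gamma\,\phi_v,\qquad\text{with}\qquad\sum_vI_v=\frac{2\mathrm iQ}{3\gamma}(\sin2\theta-\sin\theta).$$

Put $Z=\gamma^{-1}\sum_vI_v$ and $Y_v=\frac13e^{-\mathrm iv\theta}Z+I_v/(3\eta)$. Then $\sum_vY_v=Z$ and $Y=MY+I$. We may therefore take $s_k^\circ(j,v)=\operatorname{Im}(Y_ve_j)$ for all $k$.

Since $I_0=0$, we have $(MY)_0=Y_0=\mathrm i\Lambda$. Finally, $\sin2\theta-\sin\theta$ is of order $1/m$ and $\gamma$ is of order $\eta/m^2$. Hence $cW\le\Lambda\le CW$ and $|Y_v|\le CW$. ∎

### 6.2 The problem

Let $\omega$ be a modulus or the function $\omega_0$ given by $\omega_0(0)=0$ and $\omega_0(t)=1$ for $t>0$. The parameters satisfy

$$0<r\le1,\qquad 0<b\le\tfrac12,\qquad 0<\varepsilon\le\min\{b,r/2\},\qquad\kappa=b^2.$$

Identify $\mathbb R^2$ with $\mathbb C$, write $x=(w,\xi,z)$, and let

$$X=\{w\in\mathbb R^2:\|w\|\le r\}\times[-1,1]\times[-1,1].$$

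Put $\rho(z)=4(z-\frac12)_+^2$ and $\chi(z)=\cos^2(\pi(z-\frac12)_+)$. Then $\rho=0$ and $\chi=1$ for $z\le\frac12$, while $\rho(1)=1$, $\rho'(1)=4$ and $\chi(1)=\chi'(1)=0$. The local functions are

$$
\begin{aligned}
h_{j,0}(x)&=3\varepsilon z-\rho(z)\langle e_j,w\rangle-b\chi(z)(\xi\sin j\theta+z\cos j\theta),\\
h_{j,v}(x)&=v\,\chi(z)\,\xi\qquad(v=\pm1).
\end{aligned}
$$

The function of a moving agent does not depend on its site. The outer function is

$$g(t)=t+\kappa\int_0^t\psi(s)\,ds,\qquad\psi(s)=\operatorname{sgn}(s)\,\omega(|s|).$$

For $\omega=\omega_0$, this is $g(t)=t+\kappa|t|$. In that case we allow any fixed value $\psi(0)\in[-1,1]$ and write $g'=1+\kappa\psi$.

We have $H(x)=\varepsilon z$, $\frac12\le g'\le2$, and $|\psi(s)-\psi(t)|\le2\omega(|s-t|)$. The function $g$ is convex, so $f=g(\varepsilon z)$ is convex and is minimized at $z=-1$. When $\omega$ is a modulus, Assumption 3.1 holds with $L=100$.

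The initial points are

$$w_0(j,v)=r(\phi_v/\phi_0)e_j,\qquad\xi_0=0,\qquad z_0=1.$$

Fix a non-increasing stepsize sequence. Put $\alpha^\circ=6\gamma r/Q$, so that $cr\le\tau\alpha^\circ\le Cr$. Let $t_1\in\{0,1,\dots,\infty\}$ be the number of indices $k$ with $\alpha_k\ge\alpha^\circ$.

**Lemma 6.2** *For $k\le t_1$, all agents have $z=1$ and $\xi=0$. For every $k$,*

$$|x_k|_*\le Cr,\qquad|s_k|_*\le C\Gamma r,\qquad\hat\xi_k=0.$$

*Proof* Consider a period of $Q$ steps that starts from the initial configuration, up to time $t_1$. By (6), the active averaging step preserves $w(j,\pm1)$. It replaces $w(j,0)=re_j$ by $Re_j$, where $R\ge r-3\gamma r\ge r/2$.

At $z=1$ and $\xi=0$, the gradient of a moving agent is zero. The gradient of a stationary agent at $w=Re_j$ is $(-e_j,0,3\varepsilon-4R)$, and its last entry is negative. Hence $z$ and $\xi$ do not change. At each step, $R$ increases by at least $\alpha^\circ/2=3\gamma r/Q$, until the projection stops it at $r$. After $Q$ steps the initial configuration is restored. This proves the first claim.

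For $k\le t_1$, we have $|x_k|_*\le2r$ and $|h_i(x_{i,k})|\le3r$. Lemma 4.3(b) with $c=0$ gives $|s_k|_*\le C\Gamma r$.

After $t_1$, each gradient step has length at most $C\alpha^\circ$, and $T_*\alpha^\circ\le Cr$. Applying Lemma 4.3 from time $t_1$, as in the proof of Lemma 5.1, gives both bounds for $k>t_1$.

Finally, replace $(j,v)$ by $(-j,-v)$, conjugate $w$, and change the sign of $\xi$. This preserves the network, the local functions, $X$ and the initial points. Hence $\xi_k(-j,-v)=-\xi_k(j,v)$, and so $\hat\xi_k=0$. ∎

We now fix $r$ as a small absolute constant, so that

$$|x_k|_*\le\tfrac18\ \text{ for all }k,\qquad T_*\alpha^\circ\le\tfrac18,\qquad|\hat z_{k+1}-\hat z_k|\le\tfrac18\ \text{ for }k\ge t_1. \tag{7}$$

In particular, $|\xi_k(j,v)|\le1/8$, so the projection never alters $\xi$.

### 6.3 The barrier

After a sudden drop in the stepsize, the waves need time to adjust. We account for this with a smoothed stepsize. Given a time $t\ge t_1$, define

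$$a_t=2\alpha^\circ,\qquad a_{k+1}=\beta a_k+(1-\beta)\alpha_{k+1}\quad(k\ge t).$$

Then $a_k>0$ and $a_k\ge\alpha_{k+1}$. Call $k$ *regular* if $a_k\le(1+\kappa)\alpha_{k+1}$.

**Lemma 6.3** *Let $m\ge b^{-2}$, and let $k\ge t\ge t_1$ with $k$ regular. Suppose that all agents have $z\le\frac12$ at the times $t,\dots,k$. Then, for every $j$,*

$$\big|\bar s_k(j,0)-\varepsilon\hat z_k-b\Lambda\alpha_{k+1}\cos j\theta\big|\le Cb^2W\alpha_{k+1}.$$

*Proof* Write $\alpha=\alpha_{k+1}$. We have

$$a_k-\alpha=\beta^{k-t}(2\alpha^\circ-\alpha)+(1-\beta)\sum_{l=t+1}^k\beta^{k-l}(\alpha_l-\alpha).$$

All terms are non-negative and $\alpha<\alpha^\circ$. Regularity therefore gives

$$\beta^{k-t}\alpha^\circ\le\kappa\alpha,\qquad\sum_{l=t+1}^k\beta^{k-l}(\alpha_l-\alpha)\le\kappa T_*\alpha,\qquad\sum_{l=t+1}^k\beta^{k-l}\alpha_l\le2T_*\alpha. \tag{8}$$

In the region $z\le\frac12$, the local functions are affine:

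$$h_{j,0}=(3\varepsilon-b\cos j\theta)z-b\xi\sin j\theta,\qquad h_{j,\pm1}=\pm\xi .$$

For $t\le l\le k$, define $\xi'_l$ by

$$\xi_l=b\alpha\,\xi^\circ_l+\alpha\,\zeta_l+\xi'_l .$$

Since $|g'-1|\le\kappa$, Lemma 6.1 shows that $\xi'$ follows the averaging recursion with perturbations of size at most $(\alpha_l-\alpha)+\kappa\alpha_l$. Its mean is zero, and $|\xi'_t|_*\le C\tau\alpha^\circ$ by Lemmas 6.1 and 6.2.

Likewise, $z$ follows the averaging recursion with perturbations of size at most $8b\alpha_l$, and $|z_t|_*\le C\tau\alpha^\circ$. Lemma 4.3(a) and (8) now give, for $t\le l\le k$,

$$\beta^{k-l}\|\xi'_l\|_\infty\le Cb^2\tau\alpha,\qquad\beta^{k-l}\|\xi_l\|_\infty\le Cb\tau\alpha,\qquad\beta^{k-l}\|z_l-\hat z_k\|_\infty\le Cb\tau\alpha. \tag{9}$$

The difference $s_l-b\alpha s^\circ_l$ satisfies the recursion of Lemma 4.3(b). Its input is $h_{j,0}(x_l(j,0))$ at the stationary agents and $v(\alpha\zeta_l+\xi'_l)$ at the moving agents. Choose $c=(3\varepsilon-b\cos j\theta)\hat z_k$ at the former and $c=0$ at the latter.

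By (9) and Lemma 6.1(b), the maximum in Lemma 4.3(b) is at most $Cb^2\tau\alpha$. Also $|s_t-b\alpha s_t^\circ|_*\le CW\alpha^\circ$. With (8), it follows that

$$|s_k-b\alpha s^\circ_k|_*\le Cb^2W\alpha .$$

The mean of this list is $\hat s_k$. By (9), it is within $C\tau\alpha\le Cb^2W\alpha$ of $H(\hat x_k)=\varepsilon\hat z_k$. Multiplying by $A(k+1)$ and using Lemma 6.1(c) completes the proof. ∎

**Theorem 6.4** *There are absolute constants $c>0$, $\kappa\in(0,1)$ and $m_0$ with the following property. Let $m\ge m_0$ be divisible by 3, let $Q\ge1$, and let $0<\eta\le1/4$.*

(a) *For every modulus $\omega$ and every $N\ge W$, there are a problem in $\mathbb R^4$, weights and initial points such that Assumptions 3.1–3.3 hold with $L=100$, the function $g$ is convex and increasing, and the following is true. For every non-increasing stepsize sequence, every $x$ in the convex hull of $\{x_{i,k}:1\le i\le m,\ k\le N\}$ satisfies*

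$$f(x)-f^*\ge c\,\omega(\sigma_N).$$

(b) *There is an instance with $g(t)=t+\kappa|t|$, satisfying these assumptions except 3.1(c), with the following property. For every fixed choice of $g'(0)\in\partial g(0)$ and every non-increasing stepsize sequence, $f(x)-f^*\ge c$ on the convex hull of all the iterates.*

*Proof* Put $\vartheta=\omega(\sigma_N)$ in case (a). In case (b), put $\omega=\omega_0$ and $\vartheta=1$, and let $N$ be arbitrary. Use the instance above with $\varepsilon=b^3\vartheta/300$, and write $\lambda_k=b\Lambda\alpha_{k+1}$.

Recall that $\Lambda\ge cW$. We choose the absolute constant $b\le r$ so small that, for $m\ge m_0=\max\{36,b^{-2}\}$,

- the error in Lemma 6.3 is at most $\lambda_k/100$;
- $2T_*+1\le b\Lambda/100$, which is possible because $\tau\le b^2W$;
- $2b^2W/\Lambda\le1/4$.

We claim that $\hat z_k\ge-\frac14$ for all $k\le N$. Suppose instead that $\hat z_K<-\frac14$ for some $K\le N$. Let $t<K$ be the last time before $K$ with $\hat z_t\ge\frac14$. Lemma 6.2 gives $t\ge t_1$. By (7), all agents have $z\le\frac12$ at the times $t,\dots,K$.

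On this interval, the projection can only increase $z$. Since $\sum_j\cos j\theta=0$, we obtain, for $t\le k<K$,

$$\hat z_{k+1}\ge\hat z_k+\alpha_{k+1}D_k,\qquad D_k=\frac{b^3}3B_k-2\varepsilon,\qquad B_k=\frac1n\sum_j\psi(\bar s_k(j,0))\cos j\theta. \tag{10}$$

We need three estimates for $D_k$.

*(i) At every time, $D_k\ge-\kappa$.* This follows from $|\psi|\le1$.

*(ii) If $k$ is regular, $\omega(\lambda_k)\ge\vartheta$ and $|\hat z_k|\le\lambda_k/100$, then $D_k\ge0$.* By Lemma 6.3,

$$|\bar s_k(j,0)-\lambda_k\cos j\theta|\le\lambda_k/50.$$

The average of $\cos^2j\theta$ is $\frac12$, so at least a third of the sites have $|\cos j\theta|\ge\frac12$. The summand in $B_k$ at each such site is at least $\frac12\omega(\lambda_k/4)\ge\omega(\lambda_k)/8$. A summand can be negative only if $|\cos j\theta|\le1/50$, and it is then at least $-\omega(\lambda_k)/50$. Hence

$$B_k\ge\Big(\frac1{24}-\frac1{50}\Big)\omega(\lambda_k)\ge\frac\vartheta{50},$$

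which gives $D_k\ge0$.

*(iii) If $k$ is regular and $\omega(\lambda_k)<\vartheta$, then $D_k\ge-2b^3\vartheta$.* Here $|\bar s_k(j,0)-\varepsilon\hat z_k|\le2\lambda_k$. Subtracting $\psi(\varepsilon\hat z_k)$ from each value of $\psi$ does not change $B_k$. Hence $|B_k|\le2\omega(2\lambda_k)\le4\vartheta$, and the estimate follows.

Consider the potential $V_k=\hat z_k-T_*a_k$. By (7), $V_t\ge0$. By (10) and the definition of $a_k$,

$$V_{k+1}-V_k\ge\alpha_{k+1}D_k+(a_k-\alpha_{k+1}).$$

If $k$ is not regular, then $a_k-\alpha_{k+1}>\kappa\alpha_{k+1}$. By (i), the potential does not decrease.

Next, let $k$ be regular with $\omega(\lambda_k)\ge\vartheta$, and suppose that $V_k\ge0$. If $V_k\ge\alpha_{k+1}$, then (i) gives $V_{k+1}\ge0$. Otherwise,

$$0\le\hat z_k\le(2T_*+1)\alpha_{k+1}\le\lambda_k/100,$$

and (ii) gives $V_{k+1}\ge0$.

It remains to consider regular times with $\omega(\lambda_k)<\vartheta$. There are none in case (b), because $\lambda_k>0$ at regular times. In case (a), they come after all other regular times, because $\lambda_k$ is non-increasing. At each of them $\lambda_k<\sigma_N$. By (iii) and (3), their total effect is to decrease the potential by at most

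$$N\cdot\frac{\sigma_N}{b\Lambda}\cdot2b^3\vartheta=\frac{2b^2W}\Lambda\le\frac14 .$$

Thus $\hat z_K\ge V_K\ge-\frac14$, a contradiction. This proves the claim.

By (7), every iterate up to time $N$ has $z\ge-\frac12$, and so does every point in their convex hull. At such a point,

$$f(x)-f^*=g(\varepsilon z)-g(-\varepsilon)\ge\varepsilon/4 .$$

This proves (a). The instance in case (b) does not depend on $N$, so (b) follows as well. ∎

**Remark 6.5** Directed links are not essential. The restriction $\eta\le1/4$ was used only to verify Assumptions 3.2 and 3.3. For $\eta=1/3$, an active step is plain averaging within triples, so the weights are symmetric. Assumption 3.2 then holds with $2Q$ in place of $Q$, and only absolute constants change.

**Remark 6.6** The coordinate $w$ and the unequal initial points serve only to handle large stepsizes. If $\alpha_1<\alpha^\circ$, we may delete $w$, take $\rho\equiv0$ and $\chi\equiv1$, and start all agents at $(\xi,z)=(0,\frac14)$. Since $b\le r$, the three displayed conclusions of Lemma 6.2 still hold, and the proof of Theorem 6.4 applies with $t_1=0$.

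For $g(t)=t+\kappa|t|$, scaling all the $h_i$ by a positive factor has the same effect on the iterates as scaling the stepsizes. Hence, for each non-increasing stepsize sequence, the algorithm also fails for some *affine* $h_i$ on a square with a common initial point.

## 7. Extensions

### 7.1 Linear outer function

When $g$ is linear, the tracker has no effect on the iterates. This case provides the benchmark for Theorem 6.4.

**Proposition 7.1** *Let $g(t)=t$ and $N\ge\tau$. Under Assumptions 3.1–3.3, the stepsize $(\tau N)^{-1/2}$ gives the averaged iterates an error of at most $C\sqrt{\tau/N}$. For $m,Q,\eta$ as in Theorem 6.4, there is an instance with $L=100$ on which every non-increasing stepsize sequence has error at least $c\sqrt{\tau/N}$ on the convex hull of the iterates up to time $N$.*

*Proof* The upper bound is (5) without its last term.

For the lower bound, use the instance of Section 6.2 with $\chi\equiv0$, $\kappa=0$, $\varepsilon=c\sqrt{\tau/N}$ and $r=2\varepsilon$. As in Lemma 6.2, all agents have $z=1$ up to time $t_1$. Afterwards $\alpha_k<\alpha^\circ\le C\varepsilon/\tau$, and $|\partial h_i/\partial z|\le11\varepsilon$ on $X$. The smallest $z$-coordinate therefore decreases by at most $C\varepsilon^2N/\tau$ up to time $N$. This is at most 1 for small $c$, so the error is at least $\varepsilon$. ∎

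### 7.2 Removing the factor $m/\eta$

The factor $\Gamma$ arises because the tracker receives every fluctuation of $h_i(x_{i,k})$. It disappears if the tracker receives a moving average instead, a device familiar from stochastic compositional optimization [13]. Put $\tilde h_{i,0}=h_i(x_{i,0})$, and replace the last line of (2) by

$$\tilde h_{i,k+1}=\beta\tilde h_{i,k}+(1-\beta)h_i(x_{i,k+1}),\qquad s_{i,k+1}=\bar s_{i,k}+\tilde h_{i,k+1}-\tilde h_{i,k}. \tag{11}$$

This uses the same messages as (2), but the agents must know $\beta$.

**Proposition 7.2** *For the algorithm modified by (11), Theorem 5.2 holds with $W$ replaced by $\tau$, both there and in (3).*

*Proof* The bound $|x_k|_*\le CE_k$ and inequality (5) remain valid. Put $d_k=\max_i|\tilde h_{i,k}-h_i(\hat x_k)|$. Since $\|\hat x_{k+1}-\hat x_k\|\le C\alpha$,

$$
\begin{aligned}
d_{k+1}&\le\beta d_k+C\alpha+C(1-\beta)E_{k+1},\\
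\|\tilde h_{k+1}-\tilde h_k\|_\infty&\le(1-\beta)(d_k+C\alpha+CE_{k+1}).
\end{aligned}
$$

Summing gives $\sum_{k<N}d_k\le C\tau N\bar\alpha$ and then $\sum_{k<N}\|\tilde h_{k+1}-\tilde h_k\|_\infty\le CN\bar\alpha$. Lemma 4.3(a), applied to $s$, yields $\sum_{k<N}|s_k|_*\le C\tau N\bar\alpha$.

The lists $s_k$ and $\tilde h_k$ have the same mean, so $S_k\le|s_k|_*+d_k$. The argument of $\omega$ in (5) is thus at most $C\tau\bar\alpha$, and we conclude as before. ∎

Pauses have a similar effect, so monotonicity cannot be omitted from Theorem 6.4(a). In (2), take $\alpha_k=\alpha$ when $k$ is a multiple of $P=1+\lceil T\log_2\Gamma\rceil$, and $\alpha_k=0$ otherwise. For $k=jP-1$, we have $\Gamma E_k\le2\alpha+\Gamma^{1-j}$. Summing (4) then gives the bound of Theorem 5.2 for the average of $\hat x_k$ over these times, with $P=O(\tau\log\Gamma)$ in place of $W$.

### 7.3 Several outer functions

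Regression with vertically distributed data leads to vector-valued $h_i$ [11, Sections 6.1 and 7.2]. Let $h_i:X\to\mathbb R^q$ and $g:\mathbb R^q\to\mathbb R$, and use the direction $\nabla h_i(\bar x_{i,k})^{\mathsf T}\nabla g(\bar s_{i,k})$ in (2), where $\nabla h_i$ is the Jacobian. Read Assumption 3.1 with Euclidean and operator norms.

The proofs in Sections 4 and 5 are unchanged, and their constants do not depend on $q$. The lower bounds carry over by padding with zero components. Thus $\omega(\sigma_N)$ is also the worst-case rate for this larger class.

## 8. Discussion

Theorems 5.2 and 6.4 determine the worst-case rate of algorithm (2) for every modulus of continuity of $g'$. For example, Huber's function with threshold $\mu\le1$, scaled to have slope 1, has a derivative with modulus $\min\{t/\mu,1\}$. The rate over this class is $(W/(\mu N))^{1/2}$ for $N\ge W/\mu$. Over the continuously differentiable outer functions, the rate can be arbitrarily slow, and with a kink convergence can fail.

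The obstruction is that agents with different local gradients evaluate $g'$ at different points, so their directions need not add up to a gradient of $f$. The network can sustain such a discrepancy at the scale $\alpha W$, and no larger scale persists.

Some questions remain. Our lower bounds use a time-varying network, and we have not determined the corresponding rate on a fixed undirected graph. The modifications in Section 7.2 require knowledge of $Q$ and $\eta$, and it would be useful to obtain the same improvement without it. We have also not considered stochastic errors.

## A. Appendix

*Proof of Lemma 4.1* We use the following result [8, Lemmas 3 and 4]. Under Assumptions 3.2 and 3.3, any $Q$ consecutive averaging steps decrease $\mathcal V(y)=\sum_i(y_i-\hat y)^2$ by at least

$$\frac\eta2\sum_{i<m}(y_{(i)}-y_{(i+1)})^2,$$

where $y_{(1)}\ge\dots\ge y_{(m)}$ are the entries before these steps. By the Cauchy–Schwarz inequality, the decrease is at least $\eta(y_{(1)}-y_{(m)})^2/(2m)$.

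The transposed matrices, taken in reverse order, satisfy the same assumptions. The result therefore applies to a row of $\Phi(k,l)$ as $l$ decreases. Such a row $y$ is a probability vector, so

$$\mathcal V(y)=\sum_iy_i^2-\frac1m\le y_{(1)}-y_{(m)} .$$

Every $Q$ steps thus decrease $\mathcal V$ by at least $\eta\mathcal V^2/(2m)$. After $dQ$ steps, $\mathcal V\le2m/(\eta d)$.

For $dQ=T$, the $\ell_1$ distance of the row from the uniform vector is at most $\sqrt{m\mathcal V}\le1/4$. The largest $\ell_1$ norm of a row is a submultiplicative matrix norm, and

$$\Phi(k,l)-J=(\Phi(k,j)-J)(\Phi(j,l)-J)\qquad(l\le j\le k).$$

Each complete block of $T$ steps contributes a factor of at most $1/4$, and the remaining block contributes at most 2. ∎

*Proof of Lemma 4.2* Put $G(\pi)=\sum_{i<j}|\pi_i-\pi_j|$, so that $0\le G(\pi)\le m\|\pi\|_1$. It suffices to show that, for $A=A(l)$,

$$G(\pi)-G(\pi A)\ge\eta\|\pi-\pi A\|_1, \tag{A1}$$

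since the lemma then follows by telescoping.

By Birkhoff's theorem, $A$ is a convex combination of matrices $\eta I+(1-\eta)\Pi$, where $\Pi$ is a permutation matrix. The left side of (A1) is concave in $A$ and the right side is convex. We may therefore assume that $A=\eta I+(1-\eta)\Pi$.

Put $y=\pi\Pi$, so that $G(y)=G(\pi)$. Call a pair $\{i,j\}$ *discordant* if $(\pi_i-\pi_j)(y_i-y_j)<0$. Only discordant pairs contribute to $\eta G(\pi)+(1-\eta)G(y)-G(\pi A)$. Since $\eta\le1/2$, we obtain

$$G(\pi)-G(\pi A)\ge2\eta\sum_{\{i,j\}\text{ discordant}}\min\{|\pi_i-\pi_j|,\ |y_i-y_j|\}. \tag{A2}$$

For a level $t$ that is not an entry of $\pi$, let $n(t)$ be the number of indices $i$ with $y_i<t<\pi_i$. Since $y$ is a permutation of $\pi$, there are also $n(t)$ indices $j$ with $\pi_j<t<y_j$.

Each of the resulting $n(t)^2$ pairs is discordant. A given pair arises in this way only for levels in a set of measure at most the minimum in (A2). The sum in (A2) is therefore at least

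$$\int n(t)^2\,dt\ge\int n(t)\,dt=\tfrac12\|\pi-y\|_1 .$$

Since $\|\pi-\pi A\|_1\le\|\pi-y\|_1$, this proves (A1). ∎
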